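\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{proposition}[theo]{Proposition}
\newtheorem{corollary}[theo]{Corollary}
\newtheorem{definition}[theo]{Definition}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{The Moment Inversion Problem for Real Polynomial Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two questions are considered about the moments $m_k=\int_a^bP^kQ\,dP$ of an arc $x=P(t)$, $y=Q(t)$. 1.~Which arcs have the same moments? 2.~How many moments must be measured? They come from the inversion problem of Ettinger, Sarig and Yomdin, posed for rational $P,Q$. We answer them for real polynomials of arbitrary degrees, with real endpoints.

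Every such arc splits canonically into primitive components, and its moments determine those of each component. Two components with the same nonzero moments differ by an affine change of parameter and orientation, by folding an even polynomial, or by an explicit Chebyshev identity. Two arcs of degree at most $D$ have the same moments once the first $7D^2$ agree.

The main step determines when the monodromy representations of two real polynomials share an irreducible constituent. It does not use the classification of finite simple groups.
\end{abstract}

\maketitle

\section{Introduction}

If the graph of a function is parametrized by $x=P(t)$, $y=Q(t)$, its moments are
\begin{equation}\label{system}
m_k=\int_a^bP^k(t)\,Q(t)\,P'(t)\,dt,\qquad k=0,1,\dots
\end{equation}
Regard this as a system of equations for $P$ and $Q$, with no monotonicity assumption on $P$. We study two problems:

1. What are all its solutions?

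2. How many of its equations are needed?

Describing and finding all the solutions is the ``inversion problem'' of Ettinger, Sarig and Yomdin \cite[Section 4.2.2]{ESY}. They point out one source of non-uniqueness, the substitution $t\mapsto W(t)$. Later work \cite{SY,Bat} recovers an algebraic or $D$-finite {\it function} from its moments. This does not determine the solutions of \eqref{system}: for non-monotone $P$ the function seen by the moments is only an alternating sum of branches of $Q\circ P^{-1}$.

Much is known when all $m_k$ are zero. For complex polynomials this vanishing problem was solved by Pakovich and Muzychuk \cite{PM}, and the answer was made more explicit in \cite{Pak2}. Extensions to zero-cycles are in \cite{ABM,GP}. In these solutions $P$ is fixed and the condition is linear in $Q$. Inversion requires a comparison of two {\it different} polynomials $P,\tilde P$.

This leads to the Davenport--Lewis--Schinzel problem on the reducibility of $P(x)-\tilde P(y)$; see \cite{DLS,Fr,CC}. Its solution over $\C$ has been announced in \cite{BKN}, which we do not use. Reducibility means that the two monodromy representations have {\it some} nontrivial common constituent. Here we need {\it all} the common constituents, and we find them for real polynomials.

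The results are the following.

\medskip

1. For real polynomials and real endpoints the inversion problem has a complete and explicit answer (Theorem \ref{main}, Corollary \ref{all}). Besides substitutions and terms with vanishing moments, there are exactly two sources of non-uniqueness: even polynomials and Chebyshev polynomials.

\medskip

2. Among polynomial arcs of degree at most $D$, the first $7D^2$ moments determine the rest (Theorem \ref{finite}).

\medskip

3. Suppose that two real polynomials share a monodromy constituent which comes from no proper composition factor. Then, up to complex affine substitutions, they are equal, or they are $B\circ T_m$ and $B\circ(-T_m)$ (Theorem \ref{rigid}).

\medskip

We do not solve the inversion problem for non-real polynomials or for general rational functions; see Section 7.

The use of Schur rings in moment problems is due to \cite{PM}. Testing a correspondence between two polynomials against complex conjugation is an idea of Fried \cite{Fr}, who treated the indecomposable case. Our argument turns conjugation into an extra symmetry which exchanges the fibres of the two polynomials.

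\section{The inversion system and its solutions}

An {\it arc} is a quadruple $\gamma=(P,Q;a,b)$, where $P,Q$ are polynomials and $P$ is nonconstant. It is {\it real} if $P,Q,a,b$ are real. Its moments \eqref{system} are denoted $m_k(\gamma)$. We write $T_j(\cos\theta)=\cos j\theta$ for $j\in\Z$. A polynomial is called a {\it power}, or {\it Chebyshev}, if complex affine changes of source and target turn it into $t^m$, or into $T_m$ with $m\ge3$.

\subsection{Primitive components}

If $P=A\circ W$, we call $A$ a {\it left factor} and $W$ a {\it right factor}. It is classical (see Section 4.1) that for each $d$ there is at most one decomposition $P=A_d\circ W_d$ with $\deg A_d=d$, up to an affine change of the middle variable. The set $\mathcal D(P)$ of such $d$ is closed under gcd and lcm. Normalize $W_d$ to be monic with $W_d(0)=0$. By uniqueness, $A_d$ and $W_d$ are real when $P$ is.

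\begin{definition}
A polynomial $R$ is {\rm primitive} for $A$ if its sum over every fibre of $W$, with multiplicities, is zero for every right factor $W$ of $A$ with $\deg W\ge2$. In this case the arcs $(A,R;a,b)$ are called primitive of degree $\deg A$.
\end{definition}

\begin{lemma}
There is a unique expansion $Q=\sum_{d\in\mathcal D(P)}R_d\circ W_d$ with $R_d$ primitive for $A_d$. The $R_d$ are real if $P$ and $Q$ are.
\end{lemma}

\begin{proof}
Let $\Pi_d$ be averaging over the fibres of $W_d$. It projects $\C[t]$ onto $\C[W_d]$. In the Puiseux series of $Q(P^{-1}(z))$ at infinity it keeps exactly the exponents in $\frac1d\Z$. For each exponent there is a least $d\in\mathcal D(P)$ which keeps it. The terms with a given least value $d$ form the polynomial $\Pi_d\prod_{d'}(1-\Pi_{d'})Q$, where $d'$ runs over the proper divisors of $d$ in $\mathcal D(P)$. A polynomial $R\circ W_d$ is annihilated by these $\Pi_{d'}$ exactly when $R$ is primitive. This proves all the assertions.
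\end{proof}

The arcs $\gamma_d=(A_d,R_d;W_d(a),W_d(b))$ are the {\it components} of $\gamma$. Clearly $m_k(\gamma)=\sum_dm_k(\gamma_d)$. A primitive arc $(A,R;a,b)$ is {\it essential} if $R\ne0$ and $a\ne b$.

\subsection{Three ways to preserve the moments}\label{three}

Let $(A,R;a,b)$ and $(\tilde A,\tilde R;\tilde a,\tilde b)$ be real arcs.

\medskip

{\bf (I) Congruence.} One is obtained from the other by a real affine change of parameter, possibly followed by the reversal $(A,R;a,b)\mapsto(A,-R;b,a)$.

\medskip

{\bf (II) Folding.} Up to congruence and order, the arcs are $(A,R;-h,h)$ and $(A,2R;0,h)$, with $A$ even and $R$ odd.

\medskip

{\bf (III) Chebyshev exchange.} After complex affine changes of the two parameters,
\[
A=B\circ T_m,\qquad\tilde A=B\circ(\e T_m),\qquad m\ge3,\quad\e=\pm1,
\]
\[
R=\sum_{\alpha,s}r_{\alpha,s}T_{\alpha+sm},\qquad
\tilde R=\sum_{\alpha,s}\lambda_\alpha\e^sr_{\alpha,s}T_{\alpha+sm}.
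\]
Here $s\in\Z$, $0<\alpha<m/2$ and $\gcd(\alpha,m)=1$. For each $\alpha$ occurring in $R$, the number $\lambda_\alpha$ must satisfy
\begin{equation}\label{nu}
\nu^1_\alpha(b)-\nu^1_\alpha(a)=\lambda_\alpha\bigl(\nu^\e_\alpha(\tilde b)-\nu^\e_\alpha(\tilde a)\bigr),
\end{equation}
where
\[
\nu^\e_\alpha(\cos\theta)=e^{i\alpha\theta}[\e e^{im\theta}]+e^{-i\alpha\theta}[\e e^{-im\theta}]
\]
is a formal linear combination of points of $\C^*$.

\medskip

In (I) and (II) the moments obviously agree. For (III) we have the following.

\begin{lemma}\label{cheb}
Arcs related by {\rm(III)} have the same moments. Conversely, if $(T_m,T_\alpha;a,b)$ and $(\e T_m,\lambda_\alpha T_\alpha;\tilde a,\tilde b)$ have the same moments, then \eqref{nu} holds.
\end{lemma}

\begin{proof}
Let $j=\alpha+sm$. For a polynomial $F$ write $F(\cos\psi)=\sum_lf_le^{il\psi}$, and put
\[
H(\xi)=\sum_l\frac{lm\,f_l}{2(j+lm)}\,\xi^{s+l}.
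\]
Extend $H$ linearly to formal combinations of points. Differentiation in $\theta$ gives
\[
\e^s\int_a^bT_j\,d\bigl(F(\e T_m)\bigr)=H\bigl(\nu^\e_\alpha(b)-\nu^\e_\alpha(a)\bigr).
\]
Taking $F=B^{k+1}/(k+1)$ proves the first assertion.

For the second, let $\sum n_\xi[\xi]$ be the difference of the two sides of \eqref{nu}. Taking $s=0$ and $F=T_l$, we get
\[
\sum_\xi\xi^l\bigl(\alpha(n_\xi-n_{1/\xi})-lm(n_\xi+n_{1/\xi})\bigr)=0,\qquad l\ge1.
\]
The sequences $\xi^l$ and $l\xi^l$ are linearly independent, so all $n_\xi$ vanish.
\end{proof}

For example, put $h=(\cos\theta+\sin\theta)/\sqrt2$. For every $\theta$ the arcs
\[
(T_4,\ t;\ \cos\theta,\,-\sin\theta)\quad\text{and}\quad(-T_4,\ t/\sqrt2;\ h,\,-h)
\]
have the same moments. Yet no complex affine substitution turns $T_4$ into $-T_4$.

\begin{theo}\label{main}
Two real arcs have the same moments if and only if their essential components occur in the same degrees, and in each of these degrees the two components are related by {\rm(I)}, {\rm(II)} or {\rm(III)}.
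\end{theo}

Sufficiency has just been proved. Necessity is proved in Section 6. In Sections 3 and 4 all the data may be complex.

\section{Moments and endpoints}

For $x\in\C$ let $\la Q\ra_x(w)$ be the mean of $Q$ over the roots of $P(t)=w$ which tend to $x$ as $w\to P(x)$. It is a holomorphic germ at $P(x)$. Define the {\it endpoint germ} of $\gamma$ at $z$ by
\[
\Phi_z(\gamma)={\bf 1}_{P(b)=z}\la Q\ra_b-{\bf 1}_{P(a)=z}\la Q\ra_a.
\]
For a single arc, the necessity of the next condition goes back to \cite{PRY,Pak1}.

\begin{proposition}\label{ends}
For finitely many arcs $\gamma_j=(P_j,Q_j;a_j,b_j)$, one has $\sum_jm_k(\gamma_j)=0$ for all $k$ if and only if $\sum_j\Phi_z(\gamma_j)=0$ for all $z$.
\end{proposition}

\begin{proof}
Write $m_k$ and $\Phi_z$ for the two sums, and let $x_{ji}(w)$ be the roots of $P_j(t)=w$. Expand $Q_jP_j'/(w-P_j)$ in partial fractions in $t$ and integrate. For large $w$ this gives
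\begin{equation}\label{gen}
I(w):=\sum_km_kw^{-k-1}=p(w)-L(w),\qquad L=\sum_{j,i}Q_j(x_{ji})\log f_{ji}.
\end{equation}
Here $p$ is a polynomial, $f_{ji}=(x_{ji}-b_j)/(x_{ji}-a_j)$, and the logarithms vanish at infinity. Near a finite point $z$, each branch of $L$ is $\Phi_z\log(w-z)$ plus a bounded Puiseux series. So if $I$ is zero, or merely algebraic, then all $\Phi_z$ vanish.

Conversely, suppose that they vanish. Work on the compact Riemann surface of the field generated by the $x_{ji}$. Choose a basis $y_1,\dots,y_r$ of the span of the functions $Q_j(x_{ji})$ from among these functions. Write $L=\sum y_l\Lambda_l$, where each $\Lambda_l$ is a combination of the $\log f_{ji}$ with constant coefficients.

At a point over a finite $z$, the germ $\sum y_l\operatorname{res}(d\Lambda_l)$ is a multiple of $\Phi_z$. Hence these residues vanish. Over infinity all $f_{ji}$ equal $1$. Modulo constants, the $f_{ji}$ generate a free abelian group which embeds in the group of divisors. The divisors of a basis of this group are therefore independent over $\C$, and a combination of the $d\log f_{ji}$ without residues is zero. So each $\Lambda_l$ is constant, and it is zero at infinity. Thus $I=p$, and $I(\infty)=0$ gives $I=0$.
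\end{proof}

The same formula answers our second question. Multiplicity estimates for the generating function were used for the vanishing problem in \cite{BB}.

\begin{theo}\label{finite}
Let two arcs be given by polynomials of degree at most $D$. If their moments agree for $0\le k<7D^2$, they agree for all $k$.
\end{theo}

\begin{proof}
Apply \eqref{gen} to their difference; then $r\le2D$. Let $\mathcal W$ be the Wronskian of $y_1,\dots,y_r,I$. Analytic continuation acts on the span of the $y_l$ through a finite group, and changes $I$ by elements of this span. All singularities have moderate growth. So a power of $\mathcal W$ is rational.

Let $\rho_z$ be the number of critical points of the two polynomials $P_j$ over $z$, with multiplicities. In the span of the $y_l$, the functions holomorphic at $z$ have codimension at most $\rho_z$. The other functions, and $I$, grow at most logarithmically. Hence $\mathcal W$ has order at least $-r(\rho_z+1)$ at $z$. There are at most $2D+2$ critical values and values at endpoints, and $\sum\rho_z\le2D-2$. Elsewhere $\mathcal W$ is holomorphic. So its finite orders add up to at least $-4Dr$.

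At infinity $\prod y_l=O(|w|^{2D})$ and $I=O(|w|^{-7D^2-1})$. If $\mathcal W\ne0$, we obtain
\[
7D^2+1\le2D+4Dr-r(r+1)/2\le6D^2+D,
\]
which is false. So $I$ is a combination of the $y_l$. It is then algebraic, and the preceding proof gives $I=0$.
\end{proof}

\section{Monodromy of one polynomial}

\subsection{New constituents}

Remove from the plane a finite set which contains all critical values and values at endpoints under consideration, and is symmetric about the real axis. Let $\Gamma$ be the fundamental group, with a large real base point, and let $c$ be the loop around infinity.

Number the fibre of a polynomial $A$ of degree $n$ by $\Z_n$, so that $c(i)=i+1$. Every block system of $\Gamma$ consists of the cosets of a subgroup. By L\"uroth's theorem, block systems correspond to decompositions $A=B\circ W$, the blocks being the fibres of $W$. This gives the facts used in Section 2.1. Two polynomials have isomorphic fibres as $\Gamma$-sets exactly when they differ by an affine substitution.

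Let $E_A=\C^{\Z_n}$ be the permutation module, and put $\zeta=e^{2\pi i/n}$. The eigenvalues $\zeta^k$ of $c$ are simple. So $E_A$ is an orthogonal sum of pairwise non-isomorphic irreducible {\it constituents}. Each is determined by its {\it spectrum} $\Sigma\subset\Z_n$, the set of $k$ occurring in it. Galois conjugation permutes the constituents and multiplies their spectra by units.

Let $v_i$ be the projections of the basis vectors to a constituent $V$. Call $V$ {\it new} if the $v_i$ are distinct. The functions constant on the blocks of a given system form a submodule, which contains $V$ or is orthogonal to it. Hence $V$ is new exactly when the $v_i$ add up to zero on every block of size greater than one. Every constituent is new for one left factor. On a new constituent the monodromy group acts faithfully, and $c$ has order $n$.

We also regard modules as local systems. If $A=B\circ W$, then $E_A=B_*E_W$, where $B_*$ denotes direct image, that is, induction. The spectrum of $B_*V'$ is the preimage of that of $V'$ under $\Z_n\to\Z_{\deg W}$.

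\subsection{Their structure}

For a permutation group on $\Z_n$ containing the translations, an {\it invariant kernel} is a function $F$ such that $F(j-i)$ is an invariant of the pair $(i,j)$. These kernels form a Schur ring under convolution. The structure theorem for Schur rings over cyclic groups gives the following.

\begin{theo}[Leung--Man \cite{LM}, Evdokimov--Ponomarenko \cite{EP}]\label{schur}
For such a group one of the following holds.

{\rm(W)} There are subgroups $0\ne L\subset U\ne\Z_n$, whose cosets form block systems, such that every invariant kernel is $L$-periodic outside $U$.

{\rm(T)} We have $n=e_0e_1\cdots e_r$ with pairwise coprime factors, and the group acts componentwise on $\prod\Z_{e_i}$. It acts by affine maps on $\Z_{e_0}$. For $i\ge1$ we have $e_i\ge4$ and it acts doubly transitively on $\Z_{e_i}$. The ring of invariant kernels is the tensor product of those of the factors.
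\end{theo}

In the terminology of \cite{EP}, the ring is a proper generalized wreath product, or a tensor product of a normal ring and rings of rank two. We have moved the factors of orders $2$ and $3$ into $e_0$.

\begin{theo}[Ritt's second theorem \cite{Ritt}]\label{ritt}
Let a polynomial have two left factors of coprime degrees greater than one. After a common affine change of the target and affine substitutions, they are two polynomials $T_m,T_q$, or, in some order, $t^m$ and $t^rG(t)^m$ for a polynomial $G$.
\end{theo}

A polynomial of degree at least four with doubly transitive monodromy is neither a power nor Chebyshev. So a left factor of this kind can be accompanied, in coprime degree, only by a power.

\begin{lemma}\label{affine}
A polynomial of degree $m\ge2$ whose monodromy acts on $\Z_m$ by affine maps is a power or is Chebyshev.
\end{lemma}

\begin{proof}
Let $g_s$ be the generators at the finite critical values. By the Riemann--Hurwitz formula, the codimensions of their fixed spaces in $\C^m$ add up to $m-1$. A nontrivial constituent has no invariant vector, so it contributes at least its dimension. Hence it contributes exactly its dimension.

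Take the constituent whose spectrum contains $1$. This spectrum is the group of multipliers of our affine maps. A nontrivial translation fixes no nonzero vector of the constituent. A map with multiplier $u\ne1$ permutes the eigenlines of $c$ in cycles of length $\operatorname{ord}u$, so its fixed space has at most half the dimension. Equality forces $u^2=1$; the square of the map is then a translation with a fixed vector, hence trivial.

So there is one critical value, or there are two and both generators are involutions. These conditions characterize powers and Chebyshev polynomials.
\end{proof}

\begin{proposition}\label{core}
Let $\deg A=n\ge2$. After an affine substitution, $A=B\circ W$ with $W$ of one of two types.

{\rm(P)} $W=A_1(t^m)$, where $q=\deg A_1$ is prime to $m$. Either $A_1(u)=u$, or $q\ge4$, the monodromy of $A_1$ is doubly transitive, and $A_1=u^rG(u)^m$ with $G(0)\ne0$.

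{\rm(C)} $W=T_m$, $m\ge3$. Here we put $q=1$.

The new constituents of $A$ are the modules $B_*V'$, with $V'$ new for $W$. They are Galois conjugate. Their spectra, indexed by units $\alpha$ modulo $m$, are given by $k\equiv\alpha\pmod m$ in case {\rm(P)} and $k\equiv\pm\alpha\pmod m$ in case {\rm(C)}, together with $q\nmid k$ if $q>1$.
\end{proposition}

\begin{proof}
Take a new constituent $V$, for instance the one whose spectrum contains $1$. Join $i$ and $j$ if $\la v_j,v_i\ra\ne0$. The components of this graph are blocks, and they span mutually orthogonal subspaces. Hence $A=B\circ W$ and $V=B_*V'$, where $V'$ is a new constituent of $W$ with a connected graph.

Apply Theorem \ref{schur} to $W$. In case (W), the invariant kernel $\la v_j,v_0\ra$ has zero sum on every coset of $L$. It therefore vanishes outside $U$, contrary to connectedness. So (T) holds, and the factors $\Z_{e_i}$ correspond to left factors of $W$.

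By Lemma \ref{affine} and Theorem \ref{ritt}, $W$ is a power, is Chebyshev, or is the fibre product of $t^m$ with one doubly transitive $A_1=u^rG^m$. This fibre product is $A_1(t^m)=(t^rG(t^m))^m$. The module $V'$ is a tensor product of new constituents of the factors, so $V$ has the stated spectrum.

The conjugates of $V$ give every unit $\alpha$. Any remaining $k$ is divisible by a prime $p\mid m$, or by $q>1$. Since $A$ has right factors of degrees $p$ and $q$, such a $k$ belongs to no new constituent.
\end{proof}

\subsection{Separation of the components}

For $x\in\C$, let $\la x\ra$ be the mean of the basis vectors belonging to the roots near $x$. It is a section of $E_A$ on a punctured disc about $A(x)$. Put
\[
\omega_z={\bf 1}_{A(b)=z}\la b\ra-{\bf 1}_{A(a)=z}\la a\ra.
\]
The family of projections of the $\omega_z$ to $V$ is the {\it $V$-chord} of the arc.

Evaluating a polynomial $R$ at the roots gives a $\Gamma$-map from $E_A$ to algebraic functions. It sends $\omega_z$ to $\Phi_z$. On each constituent it is zero or injective. The polynomial $R$ is primitive exactly when this map vanishes on all constituents which are not new.

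\begin{proposition}\label{sep}
{\rm(a)} If the moment sequences of finitely many primitive arcs add up to zero, they do so in each degree separately.

{\rm(b)} If $a\ne b$, the $V$-chord is nonzero for every new $V$. In particular, an essential primitive arc has a nonzero moment.
\end{proposition}

\begin{proof}
(a) The endpoint germs of the arcs of degree $d$ lie in a sum of irreducible modules on each of which $c$ has order $d$. These sums are independent for different $d$. Apply Proposition \ref{ends}.

(b) The $\omega_z$ are rational vectors. If one new chord vanishes, all of them do, by conjugation. Then $\Phi_z=0$ for every primitive $R$ and every $z$. But $R=t-t_0$ is primitive, where $t_0$ is the mean of the roots of $A$, because all the fibres of a right factor of degree at least two have the same mean. For this $R$ we have $\sum_z\Phi_z(z)=b-a\ne0$. The last assertion follows from Proposition \ref{ends}.
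\end{proof}

Thus all moments of an arc vanish exactly when it has no essential component. This recovers the theorem of \cite{PM} in the present normalization. Also, given $A$ and $a\ne b$, the moments determine a primitive $R$ uniquely.

\section{Monodromy of two real polynomials}

\subsection{Functions with a flat Fourier transform}

For $g:\Z_N\to\Z$ put $\hat g(k)=\sum_jg(j)e^{-2\pi ijk/N}$. The next proof follows Turyn's divisibility method for difference sets \cite{Tur}. Its first paragraph is a case of Ma's lemma from that theory.

\begin{lemma}\label{flat}
Let $\lambda\ne0$.

{\rm(a)} Let $g$ take values in $\{0,1,-1\}$, with $g\ge0$ or $N$ odd. If $\hat g(k)=\pm\lambda$ for all $k$, then $g$ is supported at one point.

{\rm(b)} Let $L\subset\Z_N$ be a subgroup of order $q\ge4$. Let $S$ meet each coset of $L$ in $0$ or $h$ points, where $0<h<q$. If $g={\bf 1}_S$ has $\hat g(k)=\pm\lambda$ whenever $q\nmid k$, then $S$ lies in one coset and $h\in\{1,q-1\}$.
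\end{lemma}

\begin{proof}
Let $p$ be prime and let $f$ be integer-valued. Divisibility is meant in the algebraic integers. If $p\nmid N$ and $p$ divides all $\hat f(k)$, then $f\equiv0\pmod p$ by Fourier inversion. If $p\mid N$ and $p$ divides $\hat f(k)$ for all $k$ prime to $p$, then
\begin{equation}\label{ma}
\Delta f(j):=f(j)-f(j-N/p)\equiv0\pmod p.
\end{equation}
Indeed, write $N=p^aN'$ with $p\nmid N'$. By inversion on $\Z_{N'}$, the image of $f$ in the group ring $\Z[e^{2\pi i/p^a}][\Z_{N'}]$ is divisible by $p$. The kernel of this surjection is generated by the indicator of the subgroup of order $p$, which $\Delta$ annihilates. Note also that $\widehat{\Delta g}(1)\ne0$ in both parts of the lemma.

(a) Here $\lambda=\pm\hat g(0)$ is an integer. Suppose that a prime $p$ divides it. If $p\nmid N$, then $g=0$. If $p\mid N$, then $|\Delta g|<p$, and \eqref{ma} gives $\Delta g=0$. Both are impossible. So $|\lambda|=1$, and $\sum g^2=1$ by Parseval's identity.

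(b) Let $S$ meet $l$ cosets. Let $g_0$ be $g$ minus its mean on each coset. Its nonzero values are $1-h/q$ and $-h/q$. Parseval's identity gives
\begin{equation}\label{pars}
|\lambda|^2(q-1)=l\,h(q-h).
\end{equation}
It suffices to prove $|\lambda|=1$.

The conjugates of $\lambda$ are among $\pm\lambda$, so $\lambda^2\in\Z$. If $\lambda$ is irrational, then $\hat g_0(uk)=-\hat g_0(k)$ for some unit $u$ and all $k$. The values of $g_0$ are then symmetric about zero, so $q=2h$. Now \eqref{pars} gives $h^2\mid\lambda^2$, with $h\ge2$. Thus, rational or not, $\lambda$ is divisible by a prime $p$ if $|\lambda|\ne1$.

In that case, for $j\in L$, all the Fourier coefficients of $g-g(\cdot-j)$ are divisible by $p$. If $p\nmid N$, then $g$ is $L$-periodic, which is false. So $p\mid N$, and by \eqref{ma} the function $\Delta g$ is constant modulo $p$ on each coset of $L$.

For odd $p$ it is then constant on each coset, so $\widehat{\Delta g}(1)=0$. For $p=2$ and even $q$, \eqref{ma} applies to $g$ itself and gives $\Delta g=0$. For $p=2$ and odd $q$, a coset on which $\Delta g$ is nowhere zero would give two numbers from $\{0,h\}$ with sum $q$. This is impossible, so again $\Delta g=0$. Each case is a contradiction.
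\end{proof}

\subsection{Common constituents}

\begin{theo}\label{rigid}
Let $V$ be isomorphic to a new constituent of each of two real polynomials $A$ and $\tilde A$. After complex affine substitutions, either $\tilde A=A$, or
\[
A=B\circ T_m,\qquad\tilde A=B\circ(-T_m),\qquad m\ge4\ \text{even}.
\]
In the second case $V=B_*V'$ for a common new constituent $V'$ of $T_m$ and $-T_m$.
\end{theo}

\begin{proof}
Both degrees equal the order $n$ of $c$ on $V$. Represent the two fibres $X$ and $Y$ by unit vectors $v_i=c^iv_0$ and $\tilde v_j=c^j\tilde v_0$ in $V$. In an orthonormal eigenbasis of $c$, all coordinates of $v_0$ and $\tilde v_0$ have the same modulus. So $\tilde v_0=Mv_0$ for a diagonal unitary $M$, with eigenvalues $\sigma(k)$, $k\in\Sigma$. Put
\[
\kappa(j-i)=\la\tilde v_j,v_i\ra=\frac1{|\Sigma|}\sum_{k\in\Sigma}\sigma(k)\zeta^{k(j-i)}.
\]
If $F(j-i)$ is any $\Gamma$-invariant function on $X\times Y$, then
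\begin{equation}\label{one}
\hat F(k)=\lambda_F\,\sigma(k),\qquad k\in\Sigma.
\end{equation}
Indeed, convolution with $\la v_j,v_0\ra$ cuts the spectrum of $F$ down to $\Sigma$ and preserves invariance. The result has the form $\la T\tilde v_j,v_i\ra$, where $T$ commutes with $\Gamma$. By Schur's lemma $T$ is scalar.

\medskip

{\it Step 1: conjugation.} Complex conjugation preserves $X$ and $Y$, normalizes the monodromy, and inverts $c$. So it reflects both copies of $\Z_n$, and $\overline{\kappa(-s-j)}$ is invariant for some integer $s$. By \eqref{one}, $\overline{\sigma(k)}\zeta^{ks}$ is proportional to $\sigma(k)$. That is,
\begin{equation}\label{square}
M^2\ \text{is a scalar multiple of}\ c^s.
\end{equation}
This is the only use of reality. We prove the conclusion for all complex pairs satisfying \eqref{square}. We are free to multiply $M$ by a unimodular constant, and also by a power of $c$, which renumbers $Y$.

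\medskip

{\it Step 2: removing a common factor.} Join two points of $X\sqcup Y$ if their vectors are not orthogonal. Each fibre spans $V$, so each component meets both fibres. The set of components is a common quotient of $X$ and $Y$. Hence $A=B\circ W$, $\tilde A=B\circ\tilde W$ and $V=B_*V'$. Here $V'$ is the span of one component, and it is new for both $W$ and $\tilde W$.

Renumber so that $v_0$ and $\tilde v_0$ lie in this component. Then $M$ preserves $V'$. By \eqref{square} so does $c^s$, and therefore $\deg B$ divides $s$. Thus \eqref{square} holds for $W,\tilde W$ and their loop $c^{\deg B}$.

We may now assume that the graph is connected and $n\ge2$. We must show that $X\cong Y$, or that the pair is $T_n,-T_n$ in suitable coordinates.

Note that $\kappa$ is not supported in a coset of a proper subgroup. Otherwise the graph formed by the edges between $X$ and $Y$ would be disconnected. The other edges do not change its components, since $\la v_i,v_{i'}\ra$ is a multiple of $\sum_j\la v_i,\tilde v_j\ra\la\tilde v_j,v_{i'}\ra$, and likewise for $Y$.

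\medskip

{\it Step 3: $s$ is odd.} Arrange that $M^2=c$, and put $w_j=M^jv_0$. This identifies $X$ and $Y$ with the even and odd elements of $\Z_{2n}$. The group generated by $\Gamma$ and $j\mapsto j+1$ acts irreducibly on $V$, permuting the $w_j$. Both $\la w_j,w_0\ra$ and $(-1)^j$ are invariant kernels. Apply Theorem \ref{schur} to this group.

In case (W), periodicity of $(-1)^j$ shows that $L$ consists of even elements. Its cosets are then blocks in $X$ or $Y$, and the $w_j$ add up to zero on each of them. So $\la w_j,w_0\ra$ vanishes outside $U$, contrary to connectedness.

Thus (T) holds. Parity is preserved, so no doubly transitive factor has even order, and $e_0=2m$. As $\Gamma$-sets,
\[
X=X_0\times X',\qquad Y=Y_0\times X',
\]
where $X_0,Y_0$ are the even and odd elements of $\Z_{2m}$, and $X'$ is the product of the other factors. Correspondingly $V=V_0\otimes V_1$, and each $w_j$ is a tensor product. Since $V$ is irreducible under $\Gamma$ and new for $X$ and $Y$, the module $V_0$ is irreducible and new for $X_0$ and $Y_0$.

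If $m=1$, then $X\cong Y$. Otherwise the left factors belonging to $X_0$ and $Y_0$ have the same critical values, since $V_0$ is faithful for both. By Lemma \ref{affine} both are powers or both are Chebyshev. In the first case $X_0\cong Y_0$, so $X\cong Y$. In the second, $X'$ is a point by Theorem \ref{ritt}, and the pair is $T_m,\pm T_m$. For odd $m$ the substitution $t\mapsto-t$ removes the sign.

\medskip

{\it Step 4: $s$ is even.} Arrange that $M^2=1$, so that $\sigma=\pm1$. Take $m$ and $q$ from Proposition \ref{core} for $A$, and write $n=mqf$. Galois conjugates of $\kappa$ are invariant. So by \eqref{one}
\begin{equation}\label{sign}
\sigma(uk)=\chi(u)\sigma(k)
\end{equation}
for the units $u$ which preserve $\Sigma$, where $\chi$ is a character with values $\pm1$.

Suppose that a prime $p$ divides both $m$ and $f$. The units $1+jn/p$ form a group of order $p$ preserving $\Sigma$, and all $k\in\Sigma$ are prime to $p$. For odd $p$, \eqref{sign} makes $\sigma$ periodic with period $n/p$. For $p=2$ it gives $\sigma(k+n/2)=\pm\sigma(k)$ with a fixed sign. In both cases $\kappa$ is supported in one class modulo $p$, which is excluded.

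Hence $m$ is prime to $N=qf$. Write $j=Nj_0+mj_1$ with $j_0\in\Z_m$, $j_1\in\Z_N$. By \eqref{sign}, up to a constant factor,
\[
\kappa(j)=\kappa_0(j_0)\kappa_1(j_1).
\]
In case (P), $\kappa_0=e^{2\pi i\alpha j_0/m}$. In case (C), $\kappa_0$ is the cosine or the sine of $2\pi\alpha j_0/m$. We may take $\kappa_1$ real, by \eqref{sign} for $u\equiv1\pmod m$, $u\equiv-1\pmod N$. The Fourier coefficients of $\kappa_1$ are nonzero and equal up to sign, except that they vanish when $q>1$ and $q\mid k$.

We shall apply \eqref{one} to the indicator $F$ of a nonempty level set of $\kappa$ at a nonzero level. Then $\lambda_F\ne0$, since $F$ is not orthogonal to $\kappa$. There are three cases.

\smallskip

{\it Type {\rm(P)}, $m$ even.} Here $N$ is odd and $c^N$ is scalar on $V$. So \eqref{square} also holds with $s=N$, and Step 3 applies.

\smallskip

{\it Type {\rm(P)}, $m$ odd.} The level set has the form $\{j_0\}\times S$, where $S$ is a level set of $\kappa_1$. If $q=1$, then \eqref{one} says that ${\bf 1}_S$ is proportional to $\kappa_1$, and $S$ is a point by Lemma \ref{flat}(a).

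If $q>1$, let $L\subset\Z_N$ be the subgroup of order $q$. Now \eqref{one} says that $\kappa_1$ is proportional to ${\bf 1}_S$ minus its means on the cosets of $L$. Since $\kappa_1$ is constant and nonzero on $S$, all nonempty intersections of $S$ with these cosets have the same size $h<q$. By Lemma \ref{flat}(b), $S$ is a point or the complement of a point in a coset.

In both cases $\sigma$ is a constant times a character on $\Sigma$. So $M$ is a scalar multiple of a power of $c$, and $X\cong Y$.

\smallskip

{\it Type {\rm(C)}.} Here $q=1$. Normalize so that $\max\kappa_1=\max|\kappa_1|=1$, and take the level $\max|\kappa_0|$. By \eqref{one}, the function
\[
j_1\longmapsto\sum_{j_0}F(j_0,j_1)e^{-2\pi i\alpha j_0/m}
\]
is a nonzero multiple of $\kappa_1$. It vanishes where $|\kappa_1|<1$. So $\kappa_1$ takes values in $\{0,1,-1\}$.

If $m$ is odd, the value $-1$ does not occur. For the cosine, this is because $\kappa_0$ does not attain $-1$. The sine takes each of its values once, so the nonzero values of the displayed function are $m$-th roots of unity, and no two of these are opposite. If $m$ is even, then $N$ is odd.

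By Lemma \ref{flat}(a), $\kappa_1$ is supported at one point. Connectedness gives $N=1$, so $A$ is Chebyshev. The polynomial $\tilde A$ has the same critical values and the same monodromy group, in which $c$ generates a normal subgroup. By Lemma \ref{affine} the pair is $T_n,\pm T_n$.
\end{proof}

In particular, we obtain the real case of the Davenport--Lewis--Schinzel problem.

\begin{corollary}
For nonconstant real $P,\tilde P$, the polynomial $P(x)-\tilde P(y)$ is reducible over $\C$ if and only if $P,\tilde P$ have a common complex left factor of degree greater than one, or have left factors $\mu\circ T_4$ and $\mu\circ(-T_4)$ with $\mu$ affine.
\end{corollary}

\begin{proof}
The number of irreducible factors is $\dim\operatorname{Hom}_\Gamma(E_P,E_{\tilde P})$. Apply Theorem \ref{rigid} to the left factors for which a nontrivial common constituent is new. For the pair $T_m,-T_m$, either $4\mid m$, or an odd prime $p$ divides $m$ and $T_p$ is a common left factor. The converse holds because $T_4(x)+T_4(y)$ is a product of two quadrics.
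\end{proof}

\section{Proof of Theorem \ref{main}}

By Proposition \ref{sep}, it remains to consider two essential primitive real arcs $(A,R;a,b)$ and $(\tilde A,\tilde R;\tilde a,\tilde b)$ of the same degree $n$, with the same moments. If $n=1$, use $A$ and $\tilde A$ as parameters; Proposition \ref{ends} then gives (I). Let $n\ge2$.

Take any new constituent $V$ of $A$ on which $R$ is nonzero. The $V$-chord is nonzero, and the endpoint germs of the two arcs agree. So $\tilde A$ has a new constituent $\tilde V\cong V$ with $\tilde R(\tilde V)=R(V)$, and $R^{-1}\tilde R$ carries one chord to the other. By Schur's lemma, the chords are proportional under any isomorphism $\tilde V\cong V$.

Use Theorem \ref{rigid}, and in its first case also Proposition \ref{core}. After complex affine substitutions, $A=B\circ W$ and $\tilde A=B\circ\tilde W$, where
\[
\text{either}\quad W=T_m,\ \tilde W=\e T_m,\ m\ge3,\qquad\text{or}\quad\tilde W=W\ \text{is of type (P)}.
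\]
By Galois conjugation, the new constituents of $A$ and $\tilde A$ are exactly the direct images of those of $W$ and $\tilde W$.

The sections of $B_*V'$ near $z$ form the direct sum of the sections of $V'$ near the points of $B^{-1}(z)$. The vectors $\la x\ra$ for $A$ and for $W$ differ only by the multiplicity of $B$ at $W(x)$. So the proportionality of chords descends to any common new constituent $V'$ of $W$ and $\tilde W$ with $V=B_*V'$.

\subsection{The Chebyshev case}

As a map on $E_{\e T_m}$, the polynomial $T_j$ is nonzero only on the constituent with spectrum $\pm j$. Thus the primitive polynomials, both for $A$ and for $\tilde A$, are the combinations of the $T_j$ with $\gcd(j,m)=1$.

Let $\alpha$ occur in $R$. For either sign $\e$, the polynomial $T_\alpha$ identifies the corresponding constituent with the span of $e^{\pm i\alpha\psi/m}$, where $\cos\psi$ is the target variable. So the arcs $(T_m,T_\alpha;a,b)$ and $(\e T_m,\lambda_\alpha T_\alpha;\tilde a,\tilde b)$ have the same endpoint germs for some $\lambda_\alpha$. Proposition \ref{ends} and Lemma \ref{cheb} give \eqref{nu}.

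The polynomial prescribed by (III) is primitive and gives the second arc the required moments. By uniqueness it equals $\tilde R$. So (III) holds.

\subsection{The remaining case}

Now $\tilde W=W=A_1(t^m)$. The original real axes have become lines $\ell,\tilde\ell$ in the $t$-plane, and $A$ is real on both. For some $\lambda\ne0$ the divisor
\[
\delta=[b]-[a]-\lambda([\tilde b]-[\tilde a])
\]
has the following property: over each value of $W$, the section $\sum\delta(x)\la x\ra$ projects to zero in $V'$. It suffices to show that the polynomials $A,\tilde A$ and the endpoints are as in (I) or (II), since $\tilde R$ is then determined by uniqueness.

Suppose that $m=1$, so $q\ge4$. Then $V'$ is the complement of the constants, and $\delta$ is a linear combination of full fibres of $W$. It has degree zero, so if it is nonzero, at least two fibres occur. But two fibres contain at least $2q-(q-1)\ge5$ points. Hence $\delta=0$. The endpoints coincide as sets, $\ell=\tilde\ell$, and (I) holds.

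Suppose that $m\ge2$. The reflections in $\ell$ and $\tilde\ell$ fix the mean of the roots of $A$, so both lines pass through $0$. Write $W=U^m$ with $U=t^rG(t^m)$; here $U=t$ if $q=1$. Note that $r$ is prime to $m$.

By the tensor description in Proposition \ref{core}, the image in $V'$ of a point $x$ of a generic fibre is, up to a common factor,
\[
U(x)^\beta[x^m],\qquad\gcd(\beta,m)=1.
\]
If $q>1$, this is taken modulo the sum of the fibre of $A_1$. We claim that
\begin{equation}\label{rot}
\sum_{x^m=u}\delta(x)x^{r\beta}=0\qquad\text{for every }u\ne0.
\end{equation}
This is immediate if $q=1$. Let $q\ge4$.

Over the value $0$, the section $\la0\ra$ has image zero. Let $x^m=u$ be a root of $G$. The image of $\la x\ra$ is a nonzero combination of points near $u$, and it is multiplied by $\eta^{r\beta}$ when $x$ is multiplied by an $m$-th root of unity $\eta$. No points near $u=0$ occur, so no nonzero multiple of the whole fibre can arise. This proves \eqref{rot} for these $u$.

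Over a value $w\ne0$, the condition says that
\begin{equation}\label{fibre}
\sum_{W(x)=w}\delta(x)U(x)^\beta[x^m]
\end{equation}
is a multiple of the fibre $A_1^{-1}(w)$, counted with multiplicities. We must show that this multiple is zero.

Otherwise each of the $s$ distinct points of the fibre is the image of an endpoint, so $s\le4$. The fibre over $0$ has at most $(q+1)/2$ points, and two fibres together have at least $q+1$. So $s\ge3$, and both arcs have an endpoint over $w$.

By uniqueness of right factors, the reflections in $\ell$ and $\tilde\ell$ descend to the $u$-plane and to the target of $W$. On the target both fix $0$ and $w$, so they coincide. They then coincide on the $u$-plane too, since a doubly transitive covering of degree $q\ge4$ has no nontrivial deck transformation. Thus, after rotating the coordinates, $A_1-w$ is a real polynomial with only real roots.

By Rolle's theorem, the critical points outside this fibre are simple, and there is exactly one in each of its $s-1$ gaps. The polynomial $G$ is nonconstant. It follows that $m=2$, that $q$ is odd, that $r=1$, and that $G$ has $(q-1)/2\le s-1$ simple roots.

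If $s=4$, the moduli of the coefficients in \eqref{fibre} are proportional to $1,1,|\lambda|,|\lambda|$. So the multiplicities form two equal pairs, and $q$ is even, a contradiction.

If $s=3$, then $q=5$ and both gaps contain a zero of $A_1$. So $A_1-w$ has the same sign in both gaps, and its middle root has even multiplicity. The multiplicities are therefore $2,2,1$ in some order. Then $A_1$ has two critical values and only simple critical points. It is Chebyshev, contrary to double transitivity. This proves \eqref{rot}.

The chord of the first arc is nonzero. So for some $u\ne0$ its contribution to \eqref{rot} is nonzero, and both arcs have an endpoint over this $u$. Multiplying the second parameter by an $m$-th root of unity, we may assume $\tilde\ell=\ell$. Choose a real coordinate on $\ell$ with the same origin. The changes made in the original parameters are now real, and $\tilde A=A$.

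If $m$ is odd, \eqref{rot} shows that $\delta$ is supported at $0$. It has degree zero, so it vanishes, and (I) holds.

If $m$ is even, then $A$ is even, primitive polynomials are odd, and \eqref{rot} reads $\delta(x)=\delta(-x)$. When $0,|a|,|b|$ are distinct, this forces $\{\tilde a,\tilde b\}=\pm\{a,b\}$, and (I) holds. Otherwise all four endpoints lie in a set $\{-h,0,h\}$. Up to congruence each interval is $[0,h]$ or $[-h,h]$, and (I) or (II) holds. This completes the proof. \qed

\section{Some conclusions}

\subsection{All the solutions}

Call two essential primitive real arcs {\it partners} if they are related by (I), (II) or (III).

\begin{corollary}\label{all}
Let $\gamma$ be a real arc. Each essential component $\gamma_d$ has finitely many partners up to congruence. A real arc $(\tilde P,\tilde Q;0,1)$ has the moments of $\gamma$ if and only if the following conditions hold.

{\rm1.} For each essential $\gamma_d$ there are a partner $(\tilde A_d,\tilde R_d;a_d,b_d)$ and a real polynomial $\tilde W_d$ with
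\[
\tilde P=\tilde A_d\circ\tilde W_d,\qquad\tilde W_d(0)=a_d,\qquad\tilde W_d(1)=b_d.
\]

{\rm2.} The difference $\tilde Q-\sum_d\tilde R_d\circ\tilde W_d$ is a sum of polynomials in right factors $W$ of $\tilde P$ with $W(0)=W(1)$.
\end{corollary}

\begin{proof}
The description restates Theorem \ref{main}. For finiteness, note that (III) allows finitely many $m$, $\e$ and Chebyshev coordinates. Both sides of \eqref{nu} are nonzero. Hence $\e T_m(\tilde a)$ and $\e T_m(\tilde b)$ lie in $\{T_m(a),T_m(b),1,-1\}$. The endpoints determine the real parameter, and then $\tilde R$ is unique.
\end{proof}

Suppose that the data come from an unknown real arc of degree at most $D$. By Theorem \ref{finite}, any solution of degree at most $D$ of the first $7D^2$ equations solves all of \eqref{system}. Real elimination finds one, and Corollary \ref{all} then describes the solutions of every degree. We make no claim about the speed or the stability of this procedure.

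\subsection{When the solution is unique}

\begin{corollary}
Let $P$ be a real polynomial of degree $n\ge2$ with no quadratic or Chebyshev right factor.

{\rm(a)} Let $Q\ne0$ be real, with degree prime to $n$. The real arcs on $[0,1]$ with the moments of $(P,Q;0,1)$ are exactly
\[
\tilde P=P\circ W,\qquad\tilde Q=\pm Q\circ W+Q_0.
\]
Here $W$ and $Q_0$ are real, $(W(0),W(1))$ is $(0,1)$ or $(1,0)$ according to the sign, and $(\tilde P,Q_0;0,1)$ has zero moments.

{\rm(b)} If $\tilde P$ is a real polynomial and $\int_0^1\tilde P^kdt=\int_0^1P^kdt$ for all $k$, then $\tilde P(t)$ is $P(t)$ or $P(1-t)$.
\end{corollary}

\begin{proof}
(a) The leading exponent of $Q\circ P^{-1}$ has denominator $n$, so the component of degree $n$ is essential. Only (I) applies to it. This gives $W$, and the rest follows by linearity in $\tilde Q$.

(b) The polynomial $\tilde P$ is nonconstant, since its variance is that of $P$. Integration by parts shows that the moments of $(P,t;0,1)$ and $(\tilde P,t;0,1)$ differ by a finite sum $\sum_jc_jz_j^{k+1}/(k+1)$. This is a sum of moments of arcs of degree one. For any polynomial of degree at least two, the components of $t$ are a constant and $t-t_0$. By Proposition \ref{sep}, $\deg\tilde P=n$ and the two top components have the same moments. So they are congruent.
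\end{proof}

\subsection{Two problems}

Reality cannot be dropped from Theorem \ref{rigid}. The complex pairs of degrees $7,11,13,15,21,31$ in \cite{Fr,CC} are counterexamples. For rational $P$, even the vanishing problem has further solutions \cite{PPZ}.

\medskip

\noindent{\bf Problem 1.} Which exchanges must be added to (I)--(III) for complex polynomials?

\medskip

\noindent{\bf Problem 2.} Can $7D^2$ in Theorem \ref{finite} be replaced by a constant multiple of $D$, the order of the number of unknowns?

\begin{thebibliography}{99}

\bibitem{ABM} A. \'Alvarez, J. L. Bravo, P. Marde\v si\'c, {\it Inductive solution of the tangential center problem on zero-cycles}, Mosc. Math. J. 13 (2013).

\bibitem{Bat} D. Batenkov, {\it Moment inversion problem for piecewise $D$-finite functions}, arXiv:0901.4665.

\bibitem{BB} D. Batenkov, G. Binyamini, {\it Uniform upper bounds for the cyclicity of the zero solution of the Abel differential equation}, J. Differential Equations 259 (2015).

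\bibitem{BKN} A. Behajaina, J. K\"onig, D. Neftin, preprint on the Davenport--Lewis--Schinzel problem, 2026 (cited from memory).

\bibitem{CC} P. Cassou-Nogu\`es, J.-M. Couveignes, {\it Factorisations explicites de $g(y)-h(z)$}, Acta Arith. 87 (1999).

\bibitem{DLS} H. Davenport, D. J. Lewis, A. Schinzel, {\it Equations of the form $f(x)=g(y)$}, Quart. J. Math. Oxford 12 (1961).

\bibitem{ESY} B. Ettinger, N. Sarig, Y. Yomdin, {\it Linear versus non-linear acquisition of step-functions}, arXiv:math/0701791.

\bibitem{EP} S. Evdokimov, I. Ponomarenko, {\it Characterization of cyclotomic schemes and normal Schur rings over a cyclic group}, St. Petersburg Math. J. 14 (2003).

\bibitem{Fr} M. Fried, {\it The field of definition of function fields and a problem in the reducibility of polynomials in two variables}, Illinois J. Math. 17 (1973).

\bibitem{GP} L. Gavrilov, F. Pakovich, {\it Moments on Riemann surfaces and hyperelliptic Abelian integrals}, Comment. Math. Helv. 89 (2014).

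\bibitem{LM} K. H. Leung, S. H. Man, {\it On Schur rings over cyclic groups}, Israel J. Math. 106 (1998); part II, J. Algebra 183 (1996).

\bibitem{Pak1} F. Pakovich, {\it On polynomials orthogonal to all powers of a given polynomial on a segment}, arXiv:math/0408019.

\bibitem{Pak2} F. Pakovich, {\it Generalized ``second Ritt theorem'' and explicit solution of the polynomial moment problem}, arXiv:0908.2508.

\bibitem{PM} F. Pakovich, M. Muzychuk, {\it Solution of the polynomial moment problem}, Proc. London Math. Soc. 99 (2009); arXiv:0710.4085.

\bibitem{PPZ} F. Pakovich, C. Pech, A. Zvonkin, {\it Laurent polynomial moment problem: a case study}, arXiv:0910.2691.

\bibitem{PRY} F. Pakovich, N. Roytvarf, Y. Yomdin, {\it Cauchy-type integrals of algebraic functions}, Israel J. Math. 144 (2004).

\bibitem{Ritt} J. F. Ritt, {\it Prime and composite polynomials}, Trans. Amer. Math. Soc. 23 (1922).

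\bibitem{SY} N. Sarig, Y. Yomdin, {\it Signal acquisition from measurements via non-linear models}, arXiv:0810.5206.

\bibitem{Tur} R. J. Turyn, {\it Character sums and difference sets}, Pacific J. Math. 15 (1965).

\end{thebibliography}
\end{document}
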